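# Resistance to Electoral Control Forced by Condorcet Consistency and Positive Involvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Resistance to electoral control, that is, NP-hardness of the chair's problem, is usually proved one voting rule at a time. For Schulze, ranked pairs, and maximin the known results largely agree. We show that this agreement has an axiomatic cause. We consider 32 control types: the 22 standard ones and ten types of replacement and exact multimode control. *Every* Condorcet-consistent rule resists four of them. *Every* rule that always elects a nonempty subset of the defensible set resists twenty, including all twelve types of voter control. The latter class contains the three rules above, Split Cycle, and all Condorcet-consistent rules that have nonempty winner sets and satisfy positive involvement. These results hold in both winner models. In the nonunique-winner model, neither list can be extended unless P = NP, where Condorcet-consistent rules are allowed to elect nobody. As a consequence, we settle control by partition for ranked pairs with fixed tie-breaking, which Maushagen et al. [IJCAI 2024] left open.

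## 1 Introduction

Whoever organizes an election can often influence its outcome by deciding who runs, who votes, or how the contest is divided into rounds. Bartholdi et al. [1992] proposed computational hardness as a protection against such *electoral control*. Since then, voting rules have been compared both by the axioms they satisfy and by the control types they resist.

The Schulze method [Schulze, 2011] and ranked pairs [Tideman, 1987] do well on both counts. Maushagen et al. [2024] extended the list of their resistances to control by replacing and to exact multimode control, with nearly the same arguments for both rules. This suggests a question that no study of a single rule can answer: *Which resistances are unavoidable consequences of the axioms?*

We answer this question for two classes of rules (Table 1). The first is the class of all Condorcet-consistent rules. The second consists of the *defensible* rules. These always elect someone, but never a candidate $x$ whom some $y$ beats by a larger margin than anyone beats $y$. Schulze, ranked pairs, maximin, Split Cycle, and River are defensible. So is every Condorcet-consistent rule with nonempty winner sets that satisfies *positive involvement*, which says that a winner cannot be turned into a loser by a new voter who ranks that winner first.

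| Attack | Constructive | Destructive |
|---|---|---|
| AC | Def (Thm. 5) | – |
| AUC, DC | – | – |
| RC, exact RC, exact AC+DC | Def (Thm. 5) | – |
| PC, RPC (each with TE and TP) | Def (Thm. 6) | – |
| AV, DV | Def (Thm. 3) | Def (Thm. 3) |
| RV, exact AV+DV | **Con** (Thm. 1) | Def (Thm. 3) |
| PV (with TE and TP) | **Con** (Thm. 2) | Def (Thm. 4) |

*Table 1: Overview of our results (see Section 2 for the abbreviations). "Con" means NP-hard for every Condorcet-consistent rule, and "Def" means NP-hard for every defensible rule, in both winner models. In the nonunique-winner model, each "Def" type is in P for some Condorcet-consistent rule, possibly one with empty winner sets (Theorem 8), and each "–" type is in P for maximin (Theorem 7).*

Thus, assuming P ≠ NP, maximin is an easiest defensible rule to control in the nonunique-winner model: Whichever of the 32 types it resists, all defensible rules resist. We do not assume anonymity, neutrality, or even computability of the rule.

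The difficulty is that the axioms leave the outcome of many elections undetermined, so a reduction must keep the chair from exploiting any of them. For destructive control, the axioms alone must certify the same winner after every possible action. For partition of voters, the reduction must cope with all subelectorates, including very small ones.

**Related Work:** The standard control types are due to Bartholdi et al. [1992], Hemaspaandra et al. [2007], and Faliszewski et al. [2009]. Multimode control goes back to Faliszewski et al. [2011] and replacement to Loreggia et al. [2015]. For individual rules, many entries of Table 1 are known. See Parkes and Xia [2012], Menton and Singh [2013], and Maushagen et al. [2024] for Schulze and ranked pairs, and Faliszewski et al. [2011], Maushagen and Rothe [2020], and Erdélyi et al. [2021] for maximin. Maushagen et al. [2024] name control by partition in ranked pairs as open. We are not aware of earlier results on these problems for Split Cycle or River.

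There are fewer results for whole classes of rules. Hemaspaandra et al. [2014] classify constructive control by adding voters for pure scoring rules. Menton and Singh [2013] prove vulnerability to destructive partition of candidates for a broad class of Condorcet-consistent rules. Loreggia et al. [2015] and Maushagen et al. [2024] use an axiom to transfer hardness from deleting to replacing candidates, so they need a hardness result to start from. Bulteau et al. [2015] obtain hardness for all Condorcet-consistent rules in a different model, where voters are added in bundles. Chavrimootoo et al. [2026] use axioms to separate control types as sets.

The link between positive involvement and the defensible set is due to Pérez [1995], building on Moulin [1988]; see also Kasper et al. [2019] and Holliday [2024], whose terminology we adopt. Our voter-control reductions use caterpillar group-separable votes, which Faliszewski et al. [2022] used to prove hardness results for group-separable elections, including results on control. Lemma 4 is an elementary relative of the discrepancy hardness of Charikar et al. [2011].

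## 2 Preliminaries

An *election* $(C,V)$ consists of a set $C$ of candidates and a list $V$ of linear orders over $C$, each written from best to worst. In a subelection, the votes are restricted to the candidates present. The *margin* $D_V(x,y)$ is the number of votes ranking $x$ above $y$ minus the number ranking $y$ above $x$. We drop the subscript when possible, and we write $[n]=\{1,\dots,n\}$.

Candidate $x$ *beats* $y$ if $D(x,y)>0$, and a *Condorcet winner* beats everyone else. A *voting rule* maps each election to a set of winners. As is customary in the study of control, this set may be empty. A rule is *Condorcet-consistent* if a Condorcet winner is always its only winner.

Let $\delta(y)=\max_{z\neq y}D(z,y)$, with $\max\emptyset=-\infty$. We say that $y$ *refutes* $x\ne y$ if $D(y,x)>\delta(y)$. Equivalently, $y$ beats $x$ and nobody beats $y$ by $D(y,x)$ or more. A candidate whom nobody refutes is *defensible*. A rule is *defensible* if, whenever $C\neq\emptyset$, it returns a nonempty set of defensible candidates. A Condorcet winner refutes all other candidates, so defensible rules are Condorcet-consistent.

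**Schulze:** The strength of a path of candidates is its smallest margin, and $P(x,y)$ is the greatest strength of a path from $x$ to $y$. Candidate $x$ wins if $P(x,y)\ge P(y,x)$ for all $y\neq x$.

**Ranked pairs:** The ordered pairs of candidates are processed by decreasing margin, and each is inserted as an edge unless it closes a cycle. The source of the resulting graph wins. *Fixed tie-breaking* resolves equal margins by a fixed, polynomial-time computable order on the pairs.

**Maximin:** The candidates that minimize $\delta$ win.

**Split Cycle:** In the graph of positive margins, delete every edge that is a weakest edge of some cycle. The candidates left without an incoming edge win [Holliday and Pacuit, 2023]. River [Döring et al., 2025] chooses among these winners.

All these rules always have a winner. The following facts are known (see Holliday [2024]); we include the short proof.

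**Lemma 1.** *Schulze, ranked pairs with any tie-breaking, maximin, Split Cycle, and River are defensible. So is every Condorcet-consistent rule that has nonempty winner sets and satisfies positive involvement.*

*Proof.* Let $y$ refute $x$. We show that $x$ does not win. For Schulze, $P(y,x)\geq D(y,x)>\delta(y)\ge P(x,y)$. Ranked pairs processes $(y,x)$ before any pair that enters $y$, and therefore inserts it. For maximin, $\delta(x)\ge D(y,x)>\delta(y)$. For Split Cycle and River, every cycle through $(y,x)$ enters $y$ by a weaker edge.

For the last claim, we may assume $\delta(y)\ge0$, as otherwise $y$ is a Condorcet winner. All margins have the same parity, so $D(y,x)\ge\delta(y)+2$. Adding $\delta(y)+1$ votes of the form $x\,y\cdots$ thus makes $y$ the Condorcet winner. If $x$ had been a winner, this would violate positive involvement. ∎

We use the following control problem as a template.

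> **$\mathcal E$-Constructive Control by Replacing Voters ($\mathcal E$-CCRV)**
>
> **Given:** Candidates $C$, a list of registered votes, a list of unregistered votes, a candidate $p\in C$, and $\ell\in\mathbb N$.
>
> **Question:** Can $p$ be made a winner under $\mathcal E$ by exchanging at most $\ell$ registered votes for equally many unregistered ones?

In AV, DV, AC, and DC, the chair adds unregistered or deletes registered voters or candidates, up to a given limit. AUC is AC without a limit. RC is the analogue of RV for candidates, and exact RC requires exactly $\ell$ exchanges. In exact AV+DV and exact AC+DC, the input prescribes the number of additions and the number of deletions. Neither the distinguished candidate nor anything just added may be deleted.

Partition attacks create two rounds. In PV, the chair splits $V$ into $V_1,V_2$, and the first-round elections are $(C,V_1)$ and $(C,V_2)$. In RPC, the chair splits $C$ into $C_1,C_2$, and they are $(C_1,V)$ and $(C_2,V)$. In PC, only $(C_1,V)$ is held, and all of $C_2$ advance. Under TP (ties promote), all first-round winners advance. Under TE (ties eliminate), only unique winners do. The final round uses all of $V$.

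Each of these 16 attacks has a *constructive* version (prefix CC), whose goal is that the distinguished candidate wins, and a *destructive* version (prefix DC) with the opposite goal. A leading E marks an exact type. To "win" means to be a winner in the *nonunique-winner model*, and to be the only winner in the *unique-winner model*. A rule *resists* a type if the problem is NP-hard and is *vulnerable* to it if the problem is in P. If winners can be computed in polynomial time, all 32 problems are in NP.

## 3 Condorcet-Consistent Rules Resist Constructive Control by Replacing and Partitioning Voters

In this section, we prove the entries "Con" of Table 1. We first set up the tools used in all our reductions for voter control.

A *sign matrix* has entries $\pm1$. For a set $T$ of its columns, let $t_i(T)$ be the sum of row $i$ over $T$, and let $\tau(T)=\max_i t_i(T)$. With a sign matrix of $r$ rows we associate the candidates $K=\{b_1,\dots,b_r,p\}$. For $a\in\{\pm1\}^r$, the order $R(a)$ lists first the $b_i$ with $a_i=1$ by increasing index, then $p$, and then the remaining $b_i$ by decreasing index. We write $R_j$ for the order given by column $j$. The two constant vectors give
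$$R_+=b_1\cdots b_r\,p\qquad\text{and}\qquad R_-=p\,b_r\cdots b_1 .$$
For a list $W$ of votes that each order $K$ in this way, let $t_i(W)$ be the sum of their $i$th signs, and let $\tau(W)=\max_i t_i(W)$.

**Lemma 2.** *In the election $(K,W)$, the following hold.*

*(a) If $\tau(W)<0$, then $p$ is the Condorcet winner.*

*(b) If $\tau(W)\ge0$ and $|W|$ is odd, then some $b_i$ is the Condorcet winner.*

*(c) If $\tau(W)>0$, then some $b_i$ satisfies $D(b_i,p)=\tau(W)>\delta(b_i)$.*

*Proof.* In $R(a)$, candidate $b_i$ is above all of $b_{i+1},\dots,b_r,p$ if $a_i=1$, and below all of them otherwise. Hence its margin over each of them is $t_i(W)$. This gives (a). For (b), all $t_i(W)$ are odd, and we take the first $i$ with $t_i(W)>0$. For (c), we take the first $i$ with $t_i(W)=\tau(W)$. ∎

We reduce from the NP-complete problem RX3C [Gonzalez, 1985]. Its input is a set $U$ of $3s$ elements, $s\geq1$, and three-element subsets $S_1,\dots,S_{3s}$ such that each element lies in exactly three of them. The question is whether $s$ of these sets form an exact cover of $U$.

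**Lemma 3.** *From an RX3C instance, one can construct in polynomial time a sign matrix $M_0$ whose columns come in twin pairs. The columns split into two unions of twin pairs, $X$ and $F$, with $|X|=6s+2$ and $|F|=4s$, and the following hold.*

*(a) $\tau(T)\ge0$ for all $T$, and $t_i(X\cup F)\ge-4$ for all $i$.*

*(b) For a yes-instance, $X$ splits into two unions of twin pairs, $X_1$ and $X_2$, such that $|X_2|=4s$ and all row sums vanish on $X_1\cup F$ and on $X_2\cup F$.*

*(c) For a no-instance, $\tau(T)\ge1$ for all nonempty $T$.*

*Proof.* Consider the following system in $0/1$ variables $x_0,\dots,x_{3s},y_1,\dots,y_{2s}$:
$$y_1-y_h=0\quad(2\le h\le 2s),\qquad\quad x_0+\sum_{j:\,u\in S_j}x_j-y_1-y_2=0\quad(u\in U).$$
If $y_1=0$, all variables are zero. Suppose $y_1=1$. If $x_0=1$, the equations say that the sets with $x_j=1$ form an exact cover. If $x_0=0$, they say that the sets with $x_j=0$ do. So a no-instance has only the zero solution. A yes-instance has two solutions with all $y_h=1$ and complementary $x$-values, where $s+1$ and $2s$ of the $x$-variables equal one, respectively.

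Give each variable a twin pair of columns. Let $X$ hold the pairs of the $x$-variables and $F$ those of the $y$-variables. The rows are:

- one row per equation, with entries $(1,1)$, $(-1,-1)$, or $(1,-1)$ on the pair of a variable whose coefficient is $1$, $-1$, or $0$, respectively;
- a row $\rho$ with $(1,-1)$ on every pair;
- for each variable $v$, the row $\rho_v$ obtained from $\rho$ by putting $(-1,1)$ on the pair of $v$;
- the negatives of all these rows.

Then $\tau(T)=\max_i|t_i(T)|$, and each full row sums to $0$ or $\pm4$. This proves (a).

If $\rho$ and $\rho_v$ both sum to zero on $T$, then $T$ contains both or neither of the columns of $v$. On a union of twin pairs, $\rho$ and all $\rho_v$ sum to zero, and the row of an equation sums to twice its left-hand side. Hence $\tau(T)=0$ exactly if $T$ consists of the pairs of the variables that equal one in some solution. This proves (b) and (c). ∎

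The *$g$th power* of a sign matrix has $g$ disjoint copies of its column set, and its rows are all concatenations of $g$ original rows, with repetitions allowed. It has polynomial size for constant $g$. If $T$ meets the copies in $T^1,\dots,T^g$, then
$$\tau(T)=\tau(T^1)+\dots+\tau(T^g).\tag{1}$$

**Lemma 4.** *From an RX3C instance, one can construct in polynomial time even integers $k\ge8$ and $\ell$ with $2\le\ell\le k-2$, and a sign matrix with a set $J$ of $k+\ell$ columns, such that the following hold.*

*(a) For a yes-instance, all row sums vanish on some set $T^*$ of $k$ columns.*

*(b) For a no-instance, $\tau(T)\ge11$ whenever $|T|\ge k-1$.*

*Proof.* Take the 22nd power of $M_0$, with $k=22(6s+2)$ and $\ell=22\cdot4s$. For (a), choose $X_1\cup F$ in each copy. In (b), $T$ contains at least half of all columns, so it meets at least 11 copies. Now apply (1) and Lemma 3(a) and (c). ∎

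**Theorem 1.** *In both winner models, every Condorcet-consistent rule resists CCRV and ECCAV+DV.*

*Proof.* Take the matrix of Lemma 4, the candidates $K\cup\{d\}$, and the following votes.

| | # | preferences | for each |
|---|---|---|---|
| (I) | $1$ | $d\,R_j$ | $j\in J$ |
| (II) | $k/2-1$ | $R_\sigma\,d$ | $\sigma\in\{+,-\}$ |
| (III) | $3$ | $R_-\,d$ | |

Any $\ell$ of the votes (II) are unregistered, and the other $2k+1$ votes are registered. All limits are $\ell$, and the distinguished candidate is $p$. Every action leaves a list $W$ of $2k+1$ votes. Together, the votes (II) contribute zero to each $t_i$.

Given a yes-instance, replace the $\ell$ votes (I) whose columns lie outside $T^*$. Then $p$ beats $d$ by one vote and $\tau(W)=-3$, so $p$ is the Condorcet winner.

Given a no-instance, consider any action. If it removes fewer than $\ell$ votes (I), a majority ranks $d$ first, and $d$ is the Condorcet winner. Otherwise, $W$ consists of $k$ votes (I) and all votes (II) and (III). Then every member of $K$ beats $d$, and $\tau(W)\ge11-3$. By Lemma 2(b), some $b_i$ is the Condorcet winner. In neither case is $p$ a winner. ∎

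For partition of voters, we build an election in which, for a no-instance, *every* sublist of odd length has a Condorcet winner who beats $p$ in the final round.

**Theorem 2.** *In both winner models, every Condorcet-consistent rule resists CCPV-TE and CCPV-TP.*

*Proof.* We first modify $M_0$. Add to $F$ a new column with entry $-1$ in all existing rows. Then add a new row with entry $1$ in the new column, $(-1,-1)$ on one twin pair in $F$, and $(1,-1)$ on all other twin pairs.

Each full row now sums to at least $-5$. For a yes-instance, every row sums to $-1$ on $X_1\cup F$ and on $X_2\cup F$. For a no-instance, we still have $\tau(T)\ge0$ for all $T$. Indeed, if $T$ contains an old column, this follows from Lemma 3(c), and otherwise the new row has a nonnegative sum.

Take the second power of this matrix. From now on, $X$, $F$, $X_1$, and $X_2$ denote the unions of the two copies of these sets. We have:

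- $|F|\ge10$, and $t_i(X\cup F)\ge-10$ for all $i$;
- for a yes-instance, $\tau(X_1\cup F)=\tau(X_2\cup F)=-2$;
- for a no-instance, $\tau(T)\ge0$ for all $T$.

The candidates are $K\cup K'\cup\{e\}$, where $K'=\{b'_1,\dots,b'_r,p'\}$ is a copy of $K$. The distinguished candidate is $p$. Primed orders are the corresponding orders of $K'$. The list $V$ is as follows.

| | # | preferences | for each |
|---|---|---|---|
| (I) | $1$ | $R_j\,e\,R'_j$ | first column $j$ of a twin pair in $X$ |
| (II) | $1$ | $R'_j\,e\,R_j$ | second column $j$ of a twin pair in $X$ |
| (III) | $1$ | $R_j\,e\,R'_+$ | $j\in F$ |
| (IV) | $1$ | $R'_j\,e\,R_+$ | $j\in F$ |
| $v_0$ | $1$ | $e\;b_1\cdots b_r\;b'_1\cdots b'_r\;p\;p'$ | |

Call (I) and (III) the *left* votes, and (II) and (IV) the *right* votes. They are equal in number, so $|V|$ is odd. On two candidates from different blocks among $K$, $\{e\}$, and $K'$, the left and right votes cancel. Inside $K$, we have $t_i(V)=t_i(X\cup F)+|F|+1>0$, and the same holds inside $K'$. So the majority relation of $V$ is exactly the order $v_0$. Every final round is therefore won by the finalist whom $v_0$ ranks highest, and by no one else.

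Given a yes-instance, let $V_1$ consist of the votes for the columns in $X_1$, the votes (III), and $v_0$. As $X_1$ is a union of twin pairs, the left votes are a majority of $V_1$. On $K$ we have $\tau(V_1)=-1$, so $p$ is the Condorcet winner for $V_1$. The rest, $V_2$, consists of the votes for $X_2$ and the votes (IV). Here the right votes are a majority, and on $K'$ we have $\tau(V_2)=-2$. So $p'$ is the Condorcet winner for $V_2$, and $p$ wins the final round against $p'$.

Given a no-instance, consider any partition, and let $W$ be its part of odd length. Suppose the left votes are a majority of $W$. Then all members of $K$ beat all other candidates. Restricted to $K$, the list $W$ consists of the orders $R_j$ for some set $T$ of columns, together with copies of $R_+$. Thus $\tau(W)\ge\tau(T)\ge0$, and some $b_i$ is the Condorcet winner by Lemma 2(b). Symmetrically, if the right votes are a majority, some $b'_i$ is the Condorcet winner. In the remaining case, both kinds are strict minorities, and $e$ is the Condorcet winner.

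In each case, a candidate whom $v_0$ ranks above $p$ advances, under both TE and TP. Whatever the rule does on the other part, $p$ is not a final winner. ∎

## 4 Defensible Rules Resist All Twelve Types of Voter Control

For destructive control, a no-instance must keep one candidate $d$ winning throughout. We arrange that $d$ refutes every $b_i$, but by so small a margin that some $b_i$ still refutes $p$. Call the vote $p\,d\,b_r\cdots b_1$ *special*. Its restriction to $K$ is $R_-$.

**Lemma 5.** *Let $W$ be a list over $K\cup\{d\}$ consisting of at most three special votes and of votes of the forms $d\,R(a)$ and $R(a)\,d$. Let $\lambda$ be the number of votes ranking $d$ first minus the number ranking $d$ last. If $\lambda\ge4$, or if $\lambda\ge1$ and $\tau(W)\ge7$, then $\delta(d)\le2$ and every member of $K$ is refuted.*

*Proof.* With $h$ special votes, we have $D(d,b_i)=\lambda+h$ and $D(d,p)=\lambda-h$. Hence $\delta(d)=h-\lambda\le2$, and $d$ refutes every $b_i$. If $\lambda\ge4$, then $d$ is the Condorcet winner and refutes $p$ as well. Otherwise, $D(d,b_i)\le6<\tau(W)$, so the candidate given by Lemma 2(c) refutes $p$ also in the presence of $d$. ∎

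**Theorem 3.** *In both winner models, every defensible rule resists constructive and destructive control by AV, DV, RV, and exact AV+DV.*

*Proof.* We use the matrix of Lemma 4 and the candidates $K\cup\{d\}$. The distinguished candidate is $p$ in the constructive case and $d$ in the destructive case. It suffices to show that some action makes $p$ the Condorcet winner for a yes-instance, while every action leaves $d$ the only defensible candidate for a no-instance. Let $W$ be the list after the action, and let $T$ be the set of columns whose votes occur in it.

**Case 1: DV, RV, and exact AV+DV.** Take the votes (I) and (II) from the proof of Theorem 1, together with three special votes. For DV, all votes are registered. For the other two attacks, $\ell$ of the votes (II) are unregistered. All limits are $\ell$.

Given a yes-instance, remove the $\ell$ votes (I) outside $T^*$ and add all unregistered votes, if any. Then $D(p,d)=(k-2)+3-k=1$ and $\tau(W)=-3$, so $p$ is the Condorcet winner.

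Given a no-instance, every action leaves $|T|\ge k$. There are only $k-2$ votes (II), so $\lambda\ge2$. If $\lambda\le3$, at most one vote (II) is missing from $W$, and thus $\tau(W)\ge\tau(T)-1-3\ge7$. Hence Lemma 5 always applies.

**Case 2: AV.** Register $k/2+1$ votes $d\,R_+$, equally many votes $d\,R_-$, and three special votes. The unregistered votes are $R_j\,d$ for $j\in J$, and the limit is $k$.

Given a yes-instance, add the votes for $T^*$. Again $D(p,d)=1$ and $\tau(W)=-3$.

Given a no-instance, we have $\lambda=k+2-|T|\ge2$. If $\lambda\le3$, then $|T|\ge k-1$, so $\tau(W)=\tau(T)-3\ge8$. Again Lemma 5 applies. ∎

For destructive partition, we add a second rival $q$. Any partition that endangers $d$ in both parts must then have almost the intended shape.

**Theorem 4.** *In both winner models, every defensible rule resists DCPV-TE and DCPV-TP.*

*Proof.* Take the matrix of Lemma 4, the candidates $K\cup\{d,q\}$ with $d$ distinguished, and the following list $V$.

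| | # | preferences | for each |
|---|---|---|---|
| (I) | $1$ | $d\,R_j\,q$ | $j\in J$ |
| (II) | $k/2-1$ | $R_\sigma\,d\,q$ | $\sigma\in\{+,-\}$ |
| (III) | $3$ | $p\,d\,b_r\cdots b_1\,q$ | |
| (IV) | $\ell+1$ | $q\,d\,R_+$ | |

We have $D_V(d,p)=2\ell$, $D_V(d,b_i)=2\ell+6$, and $D_V(d,q)=2k$. So $d$ is the only final winner whenever $d$ advances.

Given a yes-instance, let $V_1$ consist of the votes (I) for $T^*$ and all votes (II) and (III). As in Theorem 3, $p$ is the Condorcet winner for $V_1$. Of the other $2\ell+1$ votes, $\ell+1$ rank $q$ first, so $q$ is their Condorcet winner. Thus $d$ does not advance.

Given a no-instance, consider any partition $(V_1,V_2)$. We show that $d$ is the only winner for one of the parts. We may assume that $d$ is the Condorcet winner for neither.

Every vote that ranks some $b_i$ above $d$ also ranks $p$ above $d$. Hence each part satisfies $D(p,d)\ge0$ or $D(q,d)\ge0$. Neither inequality can hold in both parts, because $d$ beats $p$ and $q$ in $V$. So we may assume $D_{V_1}(p,d)\ge0$ and $D_{V_2}(q,d)\ge0$.

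Let $T$ be the set of columns of the votes (I) in $V_1$. Let $\alpha$ be the number of votes (II) and (III) in $V_2$, and let $\beta$ be the number of votes (IV) in $V_1$. Then
$$0\le D_{V_1}(p,d)=k+1-|T|-\alpha-\beta,$$
$$0\le D_{V_2}(q,d)=|T|-k+1-\alpha-\beta .$$
It follows that $\alpha+\beta\le1$ and $|T|\ge k-1$.

Restrict $V_1$ to $K\cup\{d\}$. This list has $\lambda\ge|T|-(k-2)\ge1$. It misses at most one vote (II), and a vote (IV) only increases the sums $t_i$. Hence $\tau(V_1)\ge\tau(T)-1-3\ge7$. By Lemma 5, in the restricted election all members of $K$ are refuted and $\delta(d)\le2$.

Finally, $q$ is last in all but at most one vote of $V_1$, so everyone beats $q$ by at least $k-3>2$. Restoring $q$ therefore preserves all refutations, and $d$ refutes $q$. Thus $d$ is the only defensible candidate for $V_1$ and advances under both TE and TP. ∎

Together with Theorem 2, this covers all twelve types of voter control.

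## 5 Constructive Control by Adding, Replacing, and Partitioning Candidates

In this section, we specify elections by their positive margins, and all unlisted pairs are tied. Polynomially bounded even margins can be realized in polynomial time by the method of McGarvey [1953].

**Theorem 5.** *In both winner models, every defensible rule resists CCAC, CCRC, ECCRC, and ECCAC+DC.*

*Proof.* We reduce from Hitting Set [Garey and Johnson, 1979]: Given $S_1,\dots,S_m\subseteq U$ and $k\in[|U|]$, is there a set of at most $k$ elements that meets every $S_i$?

The registered candidates are $p$, dummies $o_1,\dots,o_k$, and $y_i^h$ for $i\in[m]$ and $h\in[k+1]$. The unregistered candidates are the elements of $U$. All limits are $k$. Each $y_i^h$ beats $p$ by $2$. Candidate $p$ beats each element and each dummy by $4$. Each $u\in S_i$ beats each $y_i^h$ by $6$.

Given a hitting set, extend it to size $k$ and add it. Except in CCAC, also delete the dummies. Then $p$ refutes all elements and dummies present, and each $y_i^h$ is refuted by an element. So $p$ is the only defensible candidate.

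If there is no hitting set, then after any action some $S_i$ has no element present, and some $y_i^h$ has survived. Nobody beats this candidate, who therefore refutes $p$. ∎

Partition requires more care. If a first-round election has two defensible candidates, the rule might declare a tie, which under TE would eliminate all rivals of $p$ at once. Our construction rules this out wherever it matters.

**Theorem 6.** *In both winner models, every defensible rule resists CCPC and CCRPC, under both TE and TP.*

*Proof.* We reduce from Set Splitting [Garey and Johnson, 1979]: Given $S_1,\dots,S_m\subseteq U$ with $m\ge1$, can $U$ be split into two parts that each meet every $S_i$?

The candidate set $C$ consists of the distinguished candidate $p$, two candidates $q$ and $z$, the elements of $U$, and $b_i$ and $y_i$ for $i\in[m]$. With $L=2m+2$, the margins are as follows.

| margin | pairs |
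|---|---|
| $2j$ | $(b_i,b_j)$ for $i<j$ |
| $L$ | $(b_i,q)$, $(b_i,z)$, $(y_i,p)$ |
| $L+2$ | $(q,z)$ |
| $L+4$ | $(z,y_i)$, $(p,q)$, and $(z,u)$, $(p,u)$ for $u\in U$ |
| $L+6$ | $(u,b_i)$, $(u,y_i)$ for $u\in S_i$ |
| $L+8$ | $(y_i,q)$, $(b_i,p)$, $(z,p)$ |

Call $z,b_1,\dots,b_m$ the *blockers*. Nobody beats $z$ by more than $L+2$, an element by more than $L+4$, or any $b_i$ or $y_i$ by more than $L+6$. So the following hold in every subelection that contains the two candidates concerned:

1. Each blocker refutes $p$.
2. Candidate $z$ refutes each element and each $y_i$.
3. Each $u\in S_i$ refutes $b_i$ and $y_i$.
4. Each $y_i$ refutes $q$.

*Claim.* Let $Z\subseteq C\setminus\{p\}$ contain all blockers. Then $(Z,V)$ has exactly one defensible candidate. This is $q$ if $Z$ contains $q$, contains no $y_i$, and meets every $S_i$. Otherwise it is a blocker.

By item 2, only $q$ and the blockers can be defensible. Suppose $Z$ misses some $S_i$, and take the least such $i$. All $b_j$ with $j<i$ are refuted by item 3. Nobody beats $b_i$ by more than $2i$, so $b_i$ refutes all later $b_j$, as well as $z$ and, if present, $q$. Only $b_i$ remains.

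Now suppose $Z$ meets every $S_i$, so all $b_i$ are refuted. If $q$ is absent or some $y_i$ is present, only $z$ remains, by item 4. Otherwise $\delta(q)=L$, so $q$ refutes $z$, and only $q$ remains. A defensible candidate always exists by Lemma 1, which proves the claim.

Given a splitting $(U_1,U_2)$, let $C_1$ consist of the blockers, $q$, and $U_1$, and let $C_2=C\setminus C_1$. By the claim, $q$ is the only winner for $C_1$. Consider the elections on $C_2$, on $C_2\cup\{q\}$, and on $\{p,q\}$. In each, $\delta(p)\le L$, so $p$ refutes $q$ and all elements, if present. Every $y_i$ present is refuted by an element of $U_2$. So $p$ is the only winner of all three elections, and hence the only final winner under both PC and RPC.

Conversely, suppose some partition makes $p$ a final winner. By item 1, $p$ never shares an election with a blocker. So all blockers take part in one first-round election $(Z,V)$ with $p\notin Z$, and none of them advances. By the claim, this election has a unique winner, who advances under both TE and TP. That winner must be $q$. Hence $Z$ meets every $S_i$ and contains no $y_i$.

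Now $p$ is a winner on $C\setminus Z$ in the case of RPC, and on $(C\setminus Z)\cup\{q\}$ in the case of PC. If some $S_i$ were contained in $Z$, nobody would beat $y_i$ in that election, and $y_i$ would refute $p$. So $(U\cap Z,\,U\setminus Z)$ is a splitting. ∎

**Corollary 1.** *For ranked pairs with fixed tie-breaking, under both TE and TP, the problems CCPC, CCRPC, CCPV, and DCPV are NP-complete, while DCPC and DCRPC are in P.*

*Proof.* Hardness follows from Lemma 1 and Theorems 2, 4, and 6. For the rest, we adapt an argument of Menton and Singh [2013]. If the distinguished candidate $d$ loses the election on some set $\{d,x\}$, the chair takes $C_1=\{d,x\}$. Otherwise, each pair $(d,x)$ is processed before $(x,d)$. By induction, every $(d,x)$ is inserted and no edge ever enters $d$. Then $d$ wins every subelection containing $d$, and control is impossible. ∎

## 6 No Further Resistance Is Forced in the Nonunique-Winner Model

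We now give the matching upper bounds. Most of the individual cases are known [Bartholdi et al., 1992; Hemaspaandra et al., 2007; Faliszewski et al., 2011; Menton and Singh, 2013; Erdélyi et al., 2021]. We collect short arguments that also cover the exact types.

Consider any attack that adds, deletes, or replaces candidates. Given sets $Z^-$ and $Z^+$, one can decide in polynomial time whether the chair can reach a candidate set $Z$ with $Z^-\subseteq Z\subseteq Z^+$. Indeed, if $Z^-\subseteq Z^+$, the possible numbers of deletions and of additions form two independent intervals, which need only be compared with the limits. We call this the *counting test*.

**Theorem 7.** *In the nonunique-winner model, maximin is vulnerable to the twelve types marked "–" in Table 1.*

*Proof.* **Case 1: Destructive control by adding, deleting, or replacing candidates (six types).** Candidate $d$ does not win on $Z$ exactly if there are $y,z\in Z\setminus\{d\}$, possibly equal, with $D(x,y)<D(z,d)$ for all $x\in Z\setminus\{y\}$. For each choice of $y$ and $z$, run the counting test with
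$$Z^-=\{d,y,z\},\qquad Z^+=\{y\}\cup\{x\neq y: D(x,y)<D(z,d)\}.$$

**Case 2: Destructive partition of candidates (four types).** If some $x$ beats $d$, or ties with $d$ in the case of TE, then $C_1=\{d,x\}$ eliminates $d$. Otherwise, $d$ is a winner of every subelection containing $d$, and a unique one in the case of TE. Control is then impossible.

**Case 3: CCAUC and CCDC.** Let $\delta_Z$ denote $\delta$ in the election on $Z$. Call a set $Z\ni p$ *$\theta$-good* if $\delta_Z(p)\le\theta\le\delta_Z(x)$ for all $x\in Z\setminus\{p\}$. Then $p$ wins on $Z$ exactly if $Z$ is $\theta$-good for an integer $\theta$ with $|\theta|\le|V|$.

For each such $\theta$, start with $p$ and all $x$ with $D(x,p)\le\theta$. Repeatedly remove a candidate $x\neq p$ whose current value $\delta_Z(x)$ is below $\theta$. Since $\delta_Z(x)$ is monotone in $Z$, no member of a $\theta$-good set is ever removed. We thus obtain the largest $\theta$-good set. Accept if, for some $\theta$, it contains all registered candidates (CCAUC) or respects the deletion limit (CCDC). ∎

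Let $\mathrm{Cond}_{\emptyset}$ and $\mathrm{Cond}_{\mathrm{all}}$ elect the Condorcet winner if there is one. Otherwise, the first elects nobody and the second elects everybody. The first is the Condorcet rule of Bartholdi et al. [1992].

**Theorem 8.** *In the nonunique-winner model, $\mathrm{Cond}_{\mathrm{all}}$ is vulnerable to CCAV and CCDV, and $\mathrm{Cond}_{\emptyset}$ is vulnerable to the other fourteen types marked "Def" in Table 1.*

*Proof.* Under $\mathrm{Cond}_{\mathrm{all}}$, if $p$ does not win already, some $c\ne p$ is the Condorcet winner. The chair must then achieve $D(x,c)\ge0$ for some $x\neq c$, which can be tested greedily for each $x$. This condition is also sufficient. Carry out such an action one vote at a time, and stop as soon as $c$ is no longer the Condorcet winner. At that moment nobody beats $c$, so there is no Condorcet winner, and $p$ wins.

Now consider $\mathrm{Cond}_{\emptyset}$. For the four types of Theorem 5, run the counting test with $Z^-=\{p\}$ and with $Z^+$ consisting of $p$ and everyone $p$ beats.

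For the four types of Theorem 6, the partition $(C\setminus\{p\},\{p\})$ succeeds unless $C\setminus\{p\}$ has a Condorcet winner $w$ whom $p$ does not beat. In that case, $w$ wins every subelection that contains $w$ but not $p$, and $p$ wins none that contains $w$. So no partition succeeds.

For destructive AV, DV, RV, and exact AV+DV, the goal is $D(x,d)\ge0$ for some $x\neq d$. For each $x$ and all admissible numbers of deletions and additions, it is optimal to delete first the votes preferring $d$ to $x$ and to add first the votes preferring $x$ to $d$.

Finally, Hemaspaandra et al. [2007] proved that destructive control by partition of voters is in P for $\mathrm{Cond}_{\emptyset}$. This rule never has two winners, so TE and TP coincide, as do the two winner models. ∎

Maximin satisfies positive involvement: A new vote with $x$ first lowers $\delta(x)$ by one and lowers no other value by more. Combining Lemma 1 with Theorems 1–8, we obtain the classification.

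**Corollary 2.** *Assume P ≠ NP, and consider one of the 32 control types in the nonunique-winner model.*

*(a) All Condorcet-consistent rules (empty winner sets allowed) resist it if and only if it is marked "Con" in Table 1.*

*(b) The following are equivalent:*

- *it is marked "Con" or "Def";*
- *all defensible rules resist it;*
- *all Condorcet-consistent rules with nonempty winner sets and positive involvement resist it;*
- *maximin resists it.*

The argument for $\mathrm{Cond}_{\mathrm{all}}$ also works for the nonexact multimode attack CCAV+DV, where both numbers are only upper bounds. Maushagen et al. [2024] illustrate that exact limits can change whether control is possible. By Theorem 1, they can also change its complexity.

**Corollary 3.** *For $\mathrm{Cond}_{\mathrm{all}}$ in the nonunique-winner model, CCAV, CCDV, and CCAV+DV are in P, whereas CCRV and ECCAV+DV are NP-complete.*

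## 7 Conclusion and Future Work

We have shown that Condorcet consistency forces four resistances to control (Section 3) and that defensibility forces twenty, among them 13 of the 22 standard ones (Sections 4 and 5). In the nonunique-winner model, these lists are complete unless P = NP (Section 6). For any newly proposed defensible rule, only twelve types of candidate control are left to be studied.

Our results do not decide those twelve types for any particular rule other than maximin, apart from the four cases in Corollary 1. In particular, they do not address the destructive candidate-control problems for Schulze raised by Maushagen et al. [2024]. We also make no claim that the lists are complete in the unique-winner model, where our algorithm for $\mathrm{Cond}_{\mathrm{all}}$ fails. Finally, both rules in Theorem 8 are very indecisive. It would be interesting to know whether requiring a single winner in every election forces further resistances on a Condorcet-consistent rule.

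## Ethical Statement

This work is meant to support an informed choice among voting rules. Our hardness results concern the worst case and do not guarantee that any particular election is safe from control.
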